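# A Short Proof of the Approximation Lower Bound for the (1 + 1)-EA on Vertex Cover

Claude

*Autonomous unpublished manuscript*

***Abstract*—Oliveto, He, and Yao constructed a chain of complete bipartite graphs that is hard to approximate for random local search and the (1 + 1)-EA. When started from the full cover, neither algorithm finds a vertex cover of ratio better than $2(1-\epsilon)-o(1)$ in polynomial time, with overwhelming probability. Here $\epsilon$ is a parameter of the $n$-node graph, with $n^{-1/2+\delta}<\epsilon<1/2$ for a constant $\delta>0$. A short, self-contained proof of their theorem is given. The first node to leave each subgraph is drawn in advance, which provides independent events that trap the subgraphs. One observation on the most recent mutation of a node shows that they stay trapped. Neither inversions nor convergence to a local optimum have to be analyzed. Under the same assumptions, a supplementary argument shows that the expected optimization time of the (1 + 1)-EA is $n^{\Theta(\epsilon\sqrt n)}$.**

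***Index Terms*—Evolutionary algorithms, runtime analysis, vertex cover, worst-case approximation.**

## I. Introduction

Evolutionary algorithms (EAs) are often applied to NP-hard problems, so it is natural to ask what approximation quality they can guarantee. For vertex cover, a single complete bipartite graph can trap both random local search (RLS) and the (1 + 1)-EA [3], but restarts remove this difficulty [1]. The main result of Oliveto, He, and Yao [1, Theorem 12] is a lower bound that survives restarts. On a chain of $\sqrt n$ complete bipartite blocks, with all nodes initially in the cover, enough blocks are covered in the wrong way to force a ratio of $2(1-\epsilon)-o(1)$.

The difficult case is the (1 + 1)-EA, which can reinsert nodes. The proof in [1] starts from RLS and corrects for multiple bit flips. It bounds the number of blocks first changed by a multiple flip. It sums the probabilities of *inversions*, which reverse the direction of a block, over the states of that block, and then bounds the number of inverted blocks. It also considers the time needed to leave the local optimum that is reached. The blocks are treated as independent, although a removal in one block can pay for an insertion in another.

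In this paper, those steps are replaced by two observations.

1) By symmetry, the first node to leave each block can be drawn before the run. A sufficient condition for a block to go wrong can then be stated in terms of its own random bits, without reference to selection. These conditions are exactly independent.
2) While all neighbors of a node are in the cover, a mutation of that node alone leaves it outside the cover, *whether or not it was inside before*. To show that a block is still wrong, it is enough to find one suitable node whose latest mutation was of this kind.

The number of nodes missing from a block is never tracked. A single Chernoff bound finishes the proof for both algorithms, for the same parameter range and initialization as in [1].

Section II gives the definitions and discusses earlier work. Section III contains the whole proof. Section IV, which is not needed for the theorem, determines the order of the exponent in the expected optimization time.

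## II. Preliminaries

### A. Vertex Cover Problem and the Algorithms

A *cover* of a graph $G=(V,E)$ with $n$ nodes is a subset of $V$ that meets every edge. Its *approximation ratio* is its size divided by the minimum size $\mathrm{OPT}$ of a cover.

Both algorithms start from the full cover $C_0=V$. In step $t$ they draw a *mask* $M_t\subseteq V$, independently of the past, and form the offspring $C_{t-1}\triangle M_t$. For RLS the mask is one uniformly random node. For the (1 + 1)-EA it contains each node independently with probability $1/n$. The nodes of $M_t$ are said to be *flipped*, even if the offspring is rejected.

The usual fitness function [1], [2] prefers covers to infeasible sets and compares covers by size. Hence the offspring is *accepted* as $C_t$ exactly when it is a cover of size at most $|C_{t-1}|$. Otherwise $C_t=C_{t-1}$. In particular, $C_t$ is always a smallest cover found so far.

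The only external result used is the Chernoff bound [9]: a binomial variable $X$ with mean $\mu$ satisfies $P(X<(1-\eta)\mu)\le e^{-\eta^2\mu/2}$ for $0<\eta<1$.

### B. Related Work

Khuri and Bäck [2] studied EAs for vertex cover experimentally. Friedrich *et al.* [3] proved lower bounds on a single complete bipartite graph. The instance class and the theorem considered here are due to [1], as is the idea that the first removal usually decides a block. Later work examined edge-based representations [4], other mutation operators on complete bipartite graphs [5], [6], and experiments on the present class [7]. No proof of the theorem other than that in [1] is known to the author.

The tools used below have precedents. The first observation is an instance of the principle of deferred decisions [9]. Requiring selected nodes to remain unflipped during an initial phase is a common device; see, for example, [8]. Reading updates backward until one makes the earlier state irrelevant is familiar from coupling from the past [10] and from the oblivious updates of Lubetzky and Sly [11].

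## III. Hard-to-Approximate Instance Class

Let $l=\sqrt n$, $h=l-1$, and $a=\epsilon h$ be integers, with $\epsilon<1/2$. The graph $B_{h,l}$ consists of $l$ blocks $B_1,\dots,B_l$ of $l$ nodes each. Block $B_i$ is complete bipartite with sides $A_i\cup\{v_i\}$ and $D_i$, where
$$|A_i|=a,\qquad |D_i|=h-a\ge a+1.$$
The only other edges are $v_iv_{i+1}$ for $1\le i<l$.

Every cover contains a whole side of every block, and the sides $A_i\cup\{v_i\}$ together form a cover. Thus $\mathrm{OPT}=l(a+1)$.

**Theorem 1:** Let $0<\delta<1/2$ be constant, let $n^{-1/2+\delta}<\epsilon<1/2$, and let $n$ be sufficiently large. Let RLS or the (1 + 1)-EA run on $B_{h,l}$ from the full cover.

1) With probability $1-e^{-\Omega(a^{1/3})}$, every cover found in the first $T=\lfloor\exp(a^{2/3}/12)\rfloor$ steps has approximation ratio at least $2(1-\epsilon)-10a^{-1/3}$.
2) The expected time to find a minimum cover is infinite for RLS and at least $T/n$ for the (1 + 1)-EA.

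Since $a\ge n^\delta/2$, this is Theorem 12 of [1] with explicit bounds. It gives the failure probability $e^{-\Omega(n^{\delta/3})}$ obtained there. As in [1], an *exponential* time is one of order $\exp(n^{\Omega(1)})$.

Throughout the proof, set
$$\eta=a^{-1/3},\qquad w=\lceil\eta n\rceil.$$

### A. Drawing the First Removal in Advance

For each block, draw $u_i$ uniformly from $A_i\cup D_i$, independently of the other blocks and of all masks. A block is *intact* as long as no accepted step has changed it. Both algorithms are given the following additional rule.

> If an accepted step removes exactly one node from an intact block $B_i$, and this node is not $v_i$, then $u_i$ is removed in its place.

**Lemma 1:** The rule does not change the distribution of $(C_t)_{t\ge0}$.

*Proof:* Condition on $C_0,\dots,C_{t-1}$. The nodes $u_i$ of the intact blocks have not been used, so they are still independent and uniform. Put two acceptable offspring in the same class if they differ only in the choice of the nodes that the rule would replace. A node of $A_i\cup D_i$ has all its neighbors in $B_i$, so every choice of these nodes gives a cover of the same size, at the same Hamming distance from $C_{t-1}$. All choices are therefore acceptable and equally likely. The rule keeps the class of the offspring and selects a uniform member of it, so the transition probabilities are unchanged. ■

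From now on the rule is in force.

**Definition 1 (Trap):** For RLS, block $B_i$ is a *trap* if $u_i\in A_i$. For the (1 + 1)-EA it is required in addition that none of $M_1,\dots,M_{2w}$ contains $u_i$, or $v_i$, or at least two nodes of $B_i$.

For either algorithm the blocks are traps independently, because the conditions involve disjoint sets of independent random variables. For the (1 + 1)-EA, given $u_i$, one mask violates the additional condition with probability at most $2/n+\binom l2/n^2\le3/n$. So in both cases each block is a trap with the same probability
$$p\ge\epsilon(1-6w/n)\ge\epsilon(1-7\eta).\tag{1}$$

The first node that RLS removes from a trap is $u_i$ or $v_i$. This node is adjacent to all of $D_i$, and RLS never accepts an insertion. Hence, *under RLS, every trap keeps $D_i$ in the cover forever.* The next subsection proves the same for the first $T$ steps of the (1 + 1)-EA, with overwhelming probability.

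### B. (1 + 1)-EA

**Definition 2 (Witness):** A *window* is a set of $w$ consecutive steps. A node $x$ is a *witness* for a window if it is flipped in the window and the last mask of the window that contains it is $\{x\}$.

**Lemma 2:** For a fixed $i$ and a fixed window, the probability that $A_i$ contains no witness is at most $2\exp(-a^{2/3}/6)$.

*Proof:* Reveal the masks of the window from last to first. Call a node of $A_i$ *fresh* if it lies in no mask revealed so far. A mask consisting of a single fresh node yields a witness. While at least $a/2$ nodes are fresh, the next mask is of this kind with probability at least
$$\frac a2\cdot\frac1n\left(1-\frac1n\right)^{n-1}\ge\frac a{6n}.$$
So the probability of ending with no witness and at least $a/2$ fresh nodes is at most $(1-a/(6n))^w\le\exp(-a^{2/3}/6)$.

The nodes are flipped in the window independently, each with probability at most $w/n\le1/16$. By a union bound over the subsets of $A_i$, the probability of ending with fewer than $a/2$ fresh nodes is at most $2^a16^{-a/2}=2^{-a}$. Adding the two bounds gives the claim. ■

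Let $W$ be the event that every $A_i$ contains a witness for every window within the first $T$ steps. By Lemma 2,
$$P(\overline W)\le2lT\exp(-a^{2/3}/6)=e^{-\Omega(a^{2/3})}.\tag{2}$$

**Lemma 3:** If $W$ holds and $B_i$ is a trap, then $D_i\subseteq C_t$ for all $t\le T$.

*Proof:* A cover that misses a node of $A_i$ contains $D_i$. It therefore suffices to exhibit such a node at every time when the block is no longer intact.

The witness in $A_i$ for steps $1,\dots,w$ is flipped alone, and this is accepted if the block is still intact. So the block is first changed in some step $s\le w$. By Definition 1 and the rule, this step removes $u_i\in A_i$, which is not flipped up to step $2w$. This settles all $t\le2w$.

For $t>2w$, use induction. Let $x\in A_i$ be a witness for steps $t-w+1,\dots,t$, and let $r$ be the last of these steps in which it is flipped. By the induction hypothesis, its neighborhood $D_i$ lies in $C_{r-1}$. If $x\in C_{r-1}$, the mask $M_r=\{x\}$ removes it. If $x\notin C_{r-1}$, its insertion is rejected. In both cases $x\notin C_r$. Since $x$ is not flipped again up to step $t$, also $x\notin C_t$. ■

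### C. Counting the Traps

*Proof of Theorem 1:* By (1), the number $X$ of traps is binomial with mean $lp\ge(1-7\eta)a$. By the Chernoff bound, $X\ge(1-8\eta)a$ with probability $1-e^{-\Omega(a^{1/3})}$. Suppose that this holds. For the (1 + 1)-EA suppose also that $W$ holds, which by (2) leaves the order of the failure probability unchanged.

At every time $t\le T$, each trap has at least $h-a$ nodes in the cover, and each other block has at least $a+1$. Hence
$$\frac{|C_t|}{\mathrm{OPT}}\ge1+\frac X{a+1}\cdot\frac{h-2a-1}{l}.$$
The first factor of the product is at least $1-9\eta$. The second lies in $[0,1]$ and is at least $1-2\epsilon-2/l$. So the ratio is at least $2(1-\epsilon)-10\eta$, which is the first statement.

For the second statement, a cover containing $D_1$ and $D_2$ is not minimum, because it must also contain $v_1$ or $v_2$. Blocks $B_1$ and $B_2$ are both traps with probability $p^2\ge n^{2\delta-1}/4$. In that case RLS never finds a minimum cover, so its expected time is infinite. By Lemma 3, the (1 + 1)-EA needs more than $T$ steps with probability at least $p^2-P(\overline W)\ge1/n$, so its expected time is at least $T/n$. ■

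By a union bound, the first statement also holds simultaneously for polynomially many runs from the full cover.

## IV. Order of the Expected Optimization Time

The proof of Theorem 1 is complete. This section shows that a more economical union bound gives the correct exponent, up to a constant factor.

**Theorem 2:** Under the assumptions of Theorem 1, the expected optimization time of the (1 + 1)-EA is $n^{\Theta(a)}=n^{\Theta(\epsilon\sqrt n)}$, with constants depending on $\delta$.

*Proof:* Call a pair $(i,s)$ *active* if $C_s$ contains $D_i$ and meets $A_i$. In that case step $s+1$ shrinks the cover with probability at least $1/(en)$. The cover shrinks at most $n$ times, so the expected number of active pairs in the whole run is at most $eln^2$.

Let $T'=\lfloor a^{a/4}\rfloor$. Let $W'$ be the event that, for all $i$ and $0\le s<T'$, the window $s+1,\dots,s+w$ leaves some node of $A_i$ unflipped and, if $(i,s)$ is active, has a witness in $A_i$. The masks of this window are independent of $C_s$, so Lemma 2 gives
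$$P(\overline{W'})\le lT'(w/n)^a+eln^2\cdot2\exp(-a^{2/3}/6)=e^{-\Omega(a^{2/3})}.$$

Lemma 3 remains true for $W'$ and $T'$. Its initial part is unchanged because $(i,0)$ is active. Its induction step is unchanged if $(i,t-w)$ is active. Otherwise $C_{t-w}$, which contains $D_i$, misses all of $A_i$, and an unflipped node of $A_i$ is still missing at time $t$. As before, the expected time is at least $T'/n$. This is $n^{\Omega(a)}$, since $a\ge n^\delta/2$.

Conversely, a cover that is not minimum has at least $a+2$ nodes in some block $B_i$. If it misses $j\le a+1$ nodes of $A_i\cup\{v_i\}$, then it contains at least $j+1$ nodes of $D_i$. Inserting the former and removing $j+1$ of the latter gives a smaller cover. This mutation has probability at least $n^{-(2a+3)}/e$. At most $n$ improvements are needed, so the expected time is at most $en^{2a+4}$. ■

## V. Conclusion

The approximation lower bound of [1] has been derived from one symmetry and one property of the mutation sequence. The symmetry provides a binomial number of traps, and the witnesses keep them wrongly covered regardless of what happens in the other blocks. As in [1], the result is proved for the full cover initialization. No claim is made about the empty or the uniform initialization.
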